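\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cqfd}{\hfill$\square$\medskip}

\begin{document}

\title{The exact pointwise minimax exponent in smooth regression for
functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression function defined on a Hilbert space is to be estimated at a fixed
curve $x_0$. The input has independent principal scores, and the function is
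analytic near $x_0$, or Gevrey below an explicit order. We show that the
exponent of the minimax mean square error is
$\min\{s^*,2(1-p^*)/(2-p^*)\}$, where $p^*$ is the summability index of the
covariance eigenvalues and $s^*$ is the source index of $x_0$. For Gaussian
inputs this holds for every injective covariance operator and at every point,
and a single estimate reaches the exponent without knowing the covariance or
the smoothness. The functional quadratic model has the same exponent. For
Brownian inputs the risk is $n^{-2/3+o(1)}$ at curves of the Cameron--Martin
space and $n^{-1/2+o(1)}$ at almost every Brownian path.
\end{abstract}

\textbf{Keywords:} Functional data; Local polynomial regression; Minimax risk;
Inverse problem; Small ball probability; Orthogonal polynomials.

\section{Introduction}

\subsection{The model and the question}

Let $H$ be a real separable Hilbert space of infinite dimension. We observe
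independent copies $(y_i,X_i)_{1\le i\le n}$ of a pair $(y,X)\in\R\times H$
such that
\[
y=m(X)+\varepsilon,\qquad \E(\varepsilon|X)=0,\qquad
\E(\varepsilon^2|X)\le\sigma^2,
\]
where $\sigma>0$. The target is $m(x_0)$ for a given $x_0\in H$. The input is
centered. Its covariance operator $\Gamma$ has summable eigenvalues
$\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis of eigenvectors
$(e_j)$. We write
\[
X=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_je_j,\qquad x_0=\sum_{j\ge1}a_je_j,\qquad
z_j=a_j/\sqrt{\lambda_j}.
\]

Kernel estimates for this model are presented in Ferraty and Vieu (2006).
Berlinet, Elamine and Mas (2011) passed to a local linear fit, for inputs with
independent coordinates; see also Ferraty and Nagy (2022). They isolated two
difficulties. The small ball probability $F(h)=\Pp(\|X-x_0\|\le h)$ is
extremely flat at zero, and the inversion of the local covariance operator is
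ill-posed. Their risk bound is of order $h^4+1/(nF(h))$. They left aside fits
of higher degree and raised the issue of minimax optimality. Their article is
the origin of the question studied here: if the degree may grow and $m$ is
smooth enough to profit from it, what is the best possible rate at $x_0$, and
which difficulty sets it?

Under finite smoothness the small ball probability prevails, and rates are
slower than any power of $n$ (Mas (2012), Chagny and Roche (2016), Meister
(2016)). Powers of $n$ are familiar in the functional linear model, where the
rate at $x_0$ depends on the regularity of $x_0$ (Cai and Hall (2006), Cardot,
Mas and Sarda (2007)). Quadratic and polynomial models were studied by Yao and
M\"uller (2010) and by Holzleitner and Pereverzyev (2023). For holomorphic maps
and integrated losses, algebraic rates are given by Cohen, DeVore and Schwab
(2011), Reinhardt, Wang and Zech (2024) and Hoang, Wang and Zech (2026). An
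integrated loss gives no information at a prescribed curve, and the smooth
curves considered by Berlinet, Elamine and Mas form a null set for a Gaussian
input.

The closest result is due to Jirak, Kneip, Meister and Pahl (2025). They
discovered that a local polynomial estimate of growing degree can converge at a
polynomial rate at a point. They assume that all derivatives of $m$ are bounded
by one constant near $x_0$. In their Gaussian example $(z_j)$ is bounded, and
$\lambda_j$ decays like $\exp(-Cj^r)$ with $r$ large enough. They give no lower
bound.

We determine the optimal exponent. Put
\begin{equation}\label{indices}
p^*=\inf\Big\{p>0:\sum_j\lambda_j^p<\infty\Big\},\qquad
s^*=\sup\Big\{s\in[0,1]:\sum_j\frac{a_j^2}{\lambda_j^{s}}<\infty\Big\}.
\end{equation}
For functions that are analytic near $x_0$, and for some larger classes, the
minimax risk is $O(n^{-\tau})$ for all $\tau<\tau^*$ and for no $\tau>\tau^*$,
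where
\begin{equation}\label{taustar}
\tau^*=\tau(p^*,s^*),\qquad \tau(p,s)=\min\Big\{s,\frac{2(1-p)}{2-p}\Big\}.
\end{equation}

\subsection{Two ill-posed problems and the estimate}

Each term of (\ref{taustar}) comes from an inverse problem. The first concerns
the gradient. A slope in the directions where $\lambda_j\le1/n$ cannot be
detected, and this is costly when $x_0$ has weight in these directions. The
second concerns the Hessian and is present even at $x_0=0$. The variable
$\sum_{j>J}\langle X,e_j\rangle^2$ is so concentrated that it cannot be told
from a constant, although it vanishes at $0$. The main point of this article is
that the terms of degree three and more, taken all together, cost no further
power of $n$.

Here is the estimate. Let $J$ be the number of eigenvalues larger than $1/n$.
Let $U_i$ and $a$ be the vectors of the first $J$ coordinates of $X_i$ and
$x_0$. Let $\pi_j$ be the empirical distribution of the $j$th coordinate of the
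$U_i$, and let $\nu_j\ll\pi_j$ be a localized version of it. Put
$\pi=\bigotimes_{j\le J}\pi_j$ and $\nu=\bigotimes_{j\le J}\nu_j$. Denote by
$\phi_{j,0}=1,\phi_{j,1},\dots,\phi_{j,D}$ the orthonormal polynomials of
$\nu_j$. Given positive numbers $w_{j,k}$ with $w_{j,0}=1$, set
$\phi_{\kk}(u)=\prod_j\phi_{j,k_j}(u_j)$ and $w_{\kk}=\prod_jw_{j,k_j}$. For
$\tau\in(0,1)$ define
\begin{equation}\label{kernel}
K(u)=\sum_{\kk\in\{0,\dots,D\}^J}\big(1-(nw_{\kk})^{-\tau}\big)_+\,
\phi_{\kk}(a)\phi_{\kk}(u),\qquad W=K\,\frac{d\nu}{d\pi}.
\end{equation}
With $\ell_n=\sqrt{\log\log n}$ and $y_i'=y_i\one\{\|X_i-x_0\|<1/\ell_n\}$, we
take
\begin{equation}\label{estimate}
\widehat m_n(x_0)=\frac1n\sum_{i=1}^nW(U_i)\,y_i',\qquad
\text{clipped to }[-\log n,\log n].
\end{equation}
An estimate is set to $0$ whenever one of its ingredients is undefined.

Without the factors $(1-(nw_{\kk})^{-\tau})_+$, the function $W$ would be the
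equivalent kernel of a local polynomial fit under the design $\pi$. These
factors regularize the inverse of the local Gram matrix. The next section gives
the assumptions and the choice of $D$, $\nu_j$ and $w_{j,k}$. The results are
in Section 3, and all proofs are postponed to Section 5.

\section{Assumptions and framework}

\subsection{The distribution of the scores}

$\mathbf A_1$: \textit{The $\xi_j$ are independent, and
$\sup_j\E|\xi_j|^k<\infty$ for every $k$.}\medskip

\noindent$\mathbf A_2$: \textit{There is $c_0\in(0,1]$ such that each $\xi_j$
has a density $f_j$ with}
\[
f_j(u)\ge c_0\exp(-u^2/c_0)\qquad\text{\textit{for }}|u|\le|z_j|+c_0 .
\]
The densities need not be equal, symmetric or continuous.

\begin{example}
If $X$ is Gaussian, both assumptions hold at every $x_0\in H$, with $c_0=1/3$.
They also hold at every $x_0$ for Laplace or logistic scores. For scores
uniform on $[-\sqrt3,\sqrt3]$ they hold when $\sup_j|z_j|<\sqrt3$.
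\end{example}

\subsection{Regularity of the regression function}

Fix $\gamma\ge0$ and $A,L,\delta>0$. The norm of a Fr\'echet derivative is its
norm as a multilinear form.\medskip

\noindent$\mathbf A_3$: \textit{The function $m$ is measurable on $H$,
infinitely differentiable on the ball $\|x-x_0\|<\delta$, and on this ball}
\[
\|m^{(k)}(x)\|\le LA^k(k!)^\gamma,\qquad k\ge0 .
\]
We call $\mathcal G_\gamma$ the class of these functions, and $\mathcal Q$ the
subclass of polynomials of degree at most two. The case $\gamma=0$, $A=1$ is
the class of Jirak, Kneip, Meister and Pahl (2025). The case $\gamma=1$ is
analyticity. For $\gamma>1$ we get the Gevrey classes, which contain functions
with arbitrarily small support. The range of $\gamma$ will be governed by
\[
\kappa^*=\max\{p^*,1-s^*\},\qquad
\gamma^*=\frac{1+\kappa^*}{2\kappa^*}\in[1,\infty].
\]
Notice that $\gamma^*>1$ as soon as $\tau^*>0$.

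\subsection{Back to the estimate}\label{tuning}

Take $p,s\in(0,1)$, $M$ and $\tau$ such that
\begin{equation}\label{psM}
\sum_j\lambda_j^p\le M,\qquad \sum_ja_j^2\lambda_j^{-s}\le M,\qquad
0<\tau<\tau(p,s).
\end{equation}
The map $x\mapsto2(1-x)/(2-x)$ is a decreasing involution of $[0,1]$. Hence
$q=2(1-\tau)/(2-\tau)$ lies in $(p,1)$. Set
\begin{gather*}
\kappa=\max\{p,1-s\},\qquad
\eta=\min\Big\{\frac1{12},\frac{q-p}2,\frac{s-\tau}2\Big\},\\
D=\lceil\log n\rceil,\qquad Q=16D^2,\qquad N=\frac{\log n}{\log\log n},\qquad
t=N^{-1/\kappa},\\
\theta_j=\min\{1,\lambda_j/t\},\qquad \beta_j=\theta_j^{1-\tau}z_j^2 .
\end{gather*}
Each coordinate $j\le J$ receives a window $I_j=[\mu_j-b_j,\mu_j+b_j]$
according to its type:
\[
\begin{array}{llll}
\text{type I:}&\lambda_j>t,&\mu_j=a_j,&b_j=c_0\sqrt t\,;\\[2pt]
\text{type II:}&\lambda_j\le t,\ \beta_j>1,&\mu_j=0,&
b_j=\sqrt{\lambda_j\beta_j}\,;\\[2pt]
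\text{type III:}&\lambda_j\le t,\ \beta_j\le1,&\mu_j=0,&
b_j=2\sqrt{\lambda_j}\,\theta_j^{-\eta}.
\end{array}
\]
The \emph{cells} of an interval are the parts of its partition into $Q$
intervals of equal length. For types I and II, $\nu_j$ gives mass $1/Q$ to each
cell of $I_j$ and is proportional to $\pi_j$ within each cell. For type III,
$\nu_j$ is $\pi_j$ conditioned on $I_j$. Finally let $B=42/c_0^2$,
$C_1=(2B^2)^{1/(1-\tau)}$ and
\begin{equation}\label{weights}
w_{j,k}=
\begin{cases}
\big(\theta_j^{1/(2-\tau)}/C_1\big)^k&\text{if }k\ge2\text{ and }|z_j|\le1,\\
(\theta_j/C_1)^k&\text{otherwise.}
\end{cases}
\end{equation}
None of these choices involves $\gamma$, $A$, $L$, $\delta$ or $\sigma$.

\section{Statement of the results}

For a class $\mathcal F$ let
\[
R_n(\mathcal F)=\inf_{\widehat m}\ \sup\ \E\big(\widehat m-m(x_0)\big)^2 .
\]
The supremum runs over $m\in\mathcal F$ and over the noise distributions
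allowed by the model. The infimum runs over all estimates, including those that
use the distribution of $X$.

\begin{theorem}\label{main}
Assume $\mathbf A_1$ and $\mathbf A_2$, and let $0\le\gamma<\gamma^*$. Then
\[
\liminf_{n\to\infty}\frac{-\log R_n(\mathcal G_\gamma)}{\log n}
=\liminf_{n\to\infty}\frac{-\log R_n(\mathcal Q)}{\log n}
=\min\Big\{s^*,\frac{2(1-p^*)}{2-p^*}\Big\}.
\]
\end{theorem}

No regular decay of $(\lambda_j)$ or $(a_j)$ is assumed, which is why lower
limits appear. The theorem rests on two bounds that hold for all large $n$.

\begin{theorem}\label{upper}
Assume $\mathbf A_1$, $\mathbf A_2$ and (\ref{psM}), and let
$\gamma<(1+\kappa)/(2\kappa)$. For $n\ge n_1$ the estimate (\ref{estimate})
satisfies
\[
\sup_{m\in\mathcal G_\gamma}\E\big(\widehat m_n(x_0)-m(x_0)\big)^2
\le Cn^{-\tau+1/\ell_n}.
\]
Here $C$ and $n_1$ depend only on $p,s,\tau,M,\sigma$ and on the constants in
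$\mathbf A_1$--$\mathbf A_3$.
\end{theorem}

\begin{theorem}\label{lower}
Assume $\mathbf A_1$. Let $J_n$ be the smallest integer $r\ge0$ with
$\sum_{j>r}\lambda_j^2\le1/n$. There is $c>0$ such that, for all $n$,
\[
R_n(\mathcal Q)\ge c\Delta_n,\qquad
\Delta_n=\frac1n+\sum_{j:\lambda_j\le1/n}a_j^2
+\Big(\sum_{j>J_n}\lambda_j\Big)^2 .
\]
\end{theorem}

The estimate (\ref{estimate}) does not use the densities of the scores, apart
from the constant $c_0$, but it does use $\Gamma$. For Gaussian inputs no prior
information is needed.

\begin{theorem}\label{adaptive}
There is a sequence of estimates $\widetilde m_n(x_0)$, functions of the sample
and of $x_0$ only, with the following property. For every centered Gaussian $X$
with injective covariance operator, every $x_0\in H$, every $\gamma<\gamma^*$
and all $A,L,\delta,\sigma$,
\[
\sup_{m\in\mathcal G_\gamma}\E\big(\widetilde m_n(x_0)-m(x_0)\big)^2
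\le n^{-\tau^*+o(1)}.
\]
\end{theorem}

In the usual examples the lower limits of Theorem \ref{main} are limits.

\begin{corollary}\label{power}
Let $X$ be Gaussian with $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$.
\begin{enumerate}
\item[(i)] If $\sum_{j>r}a_j^2=r^{-2b+o(1)}$ with $b>0$, and $\gamma<\gamma^*$,
then
\[
R_n(\mathcal G_\gamma)
=n^{-\min\left\{\frac{2b}{\alpha},\frac{2\alpha-2}{2\alpha-1}\right\}+o(1)}.
\]
\item[(ii)] If $\sum_ja_j^2/\lambda_j<\infty$ and $\gamma<(\alpha+1)/2$, then
$R_n(\mathcal G_\gamma)=n^{-\frac{2\alpha-2}{2\alpha-1}+o(1)}$.
\item[(iii)] If $\gamma<(\alpha+1)/2$, then
$R_n(\mathcal G_\gamma)=n^{-\frac{\alpha-1}{\alpha}+o(1)}$ at almost every
$x_0$ for the law of $X$.
\end{enumerate}
\end{corollary}

Brownian motion in $L^2[0,1]$ has $\alpha=2$, which gives the exponents $2/3$
and $1/2$ for all $\gamma<3/2$.

\begin{remark}
The Gaussian example of Berlinet, Elamine and Mas (2011) has
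$\sum a_j^2/\lambda_j^2<\infty$. At such a point
$n^{-1}\sum_iy_i(1+\sum_jz_j\xi_{ij})$, where the $\xi_{ij}$ are the scores of
$X_i$, is unbiased for affine $m$ and has variance $O(1/n)$. So the linear
inverse problem costs nothing there. It is the Hessian that sets the rate, and
no additional smoothness of $x_0$ improves the exponent.
\end{remark}

\begin{remark}
Suppose that $X$ is Gaussian, that $\lambda_j$ decays faster than every power
of $j$, and that $(z_j)$ grows at most polynomially. Then $p^*=0$, $s^*=1$ and
$\gamma^*=\infty$, so the risk is $n^{-1+o(1)}$ on every Gevrey class. After
centering, this covers the Gaussian example of Jirak, Kneip, Meister and Pahl
(2025), whose optimal exponent is therefore $1$.
\end{remark}

The restriction on $\gamma$ cannot be relaxed. Beyond $\gamma^*$ the small ball
probability takes over.

\begin{proposition}\label{threshold}
Assume $\mathbf A_1$ and $\mathbf A_2$, and suppose that $X$ is Gaussian or
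that $s^*\ge1-p^*$. If $\gamma>\gamma^*$, there is no $\tau>0$ such that
$R_n(\mathcal G_\gamma)=O(n^{-\tau})$.
\end{proposition}

We end with two extensions. The first deals with the functional derivative,
whose estimation was studied by Hall, M\"uller and Yao (2009) and Ferraty and
Nagy (2022). The second allows dependent scores.

\begin{corollary}\label{extensions}
The conclusion of Theorem \ref{main} for $\mathcal G_\gamma$ remains true in
each of the following situations.
\begin{enumerate}
\item[(i)] $X$ is Gaussian, the target is $\langle m'(x_0),v\rangle$ with
$v\ne0$, and $s^*$ is replaced, in $\tau^*$ and $\gamma^*$, by the smaller of
the indices (\ref{indices}) of $x_0$ and of $v$.
\item[(ii)] The inputs have a known density $\Phi$ with respect to the law of
$X$, and $\E\Phi(X)^k<\infty$ for all $k\in\mathbb Z$.
\end{enumerate}
\end{corollary}

By Girsanov's theorem, (ii) applies to diffusions started at $0$ with unit
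volatility and a known bounded drift. They have the Brownian exponents.

\section{Conclusion}

Below the order $\gamma^*$, localization costs only a factor $n^{o(1)}$. The
pointwise risk is then governed by two inverse problems, one for the gradient
and one for the Hessian. On the scale of powers of $n$, nothing is gained by
assuming that a smooth regression function is quadratic.

Several points are not settled here. We do not identify the factor $n^{o(1)}$,
and we do not treat $\gamma=\gamma^*$. For non-Gaussian scores our estimate
needs the covariance operator. The tuning of Section \ref{tuning} was designed
for the proofs, and we make no claim about its behavior in samples of moderate
size.

\section{Proofs}

We first show that $W$ has a small norm and nearly reproduces polynomials
(Proposition \ref{key}). The central step is Lemma \ref{torus}, which writes
the whole bias as an average over a complex torus instead of bounding it
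coefficient by coefficient. The bias and the variance of the estimates are then
computed conditionally on a statistic that makes the design distribution known.
The lower bounds come last. The letters $C$ and $c$ denote positive constants
that do not depend on $n$, $j$ or $m$, and $n$ is large.

\subsection{Preliminary results}

\begin{lemma}\label{growth}
Let $0<c\le1$. Suppose that a probability measure $\nu_0$ gives mass at least
$c/Q$ to each cell of $[\mu-b,\mu+b]$. For every real polynomial $P$ of degree
$k\in\{1,\dots,D\}$ and every $x\in\R$,
\[
|P(x)|\le\Big(\frac{24}{\sqrt c}\max\Big\{1,\frac{|x-\mu|}b\Big\}\Big)^k
\|P\|_{L^2(\nu_0)}.
\]
\end{lemma}

\noindent\textbf{Proof.} Rescale the interval to $[-1,1]$, and let $S$ be the
maximum of $|P|$ on it. Markov's inequality $|P'|\le k^2S$ shows that
$|P|\ge S/2$ on a subinterval of length $1/(2k^2)$. This subinterval contains
at least $Q/(4k^2)-2\ge Q/(8k^2)$ cells. Hence
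$\|P\|_{L^2(\nu_0)}^2\ge cS^2/(32k^2)$. The extremal property of Chebyshev
polynomials gives $|P(x)|\le(2\max\{1,|x|\})^kS$. We conclude with $k\le2^k$.
\cqfd

The next lemma combines three classical ideas. Polydiscs with unequal radii are
used as in Cohen, DeVore and Schwab (2011). The filter in (\ref{kernel}) is a
Riesz mean of a Dirichlet polynomial (Hardy and Riesz (1915)). The positivity
argument is of the kind that underlies the inequality of Bohr (1914).

\begin{lemma}\label{torus}
Let each $\nu_j$ be supported by $[\mu_j-b_j,\mu_j+b_j]$, and let $r_j\ge6b_j$
satisfy
\begin{equation}\label{radius}
\sum_{k=1}^Dw_{j,k}^{-\tau/2}|\phi_{j,k}(a_j)|\,(b_j/r_j)^k\le\frac14 .
\end{equation}
Then
\begin{equation}\label{normK}
\int K^2d\nu\le n^{1-\tau}
\exp\Big(\sum_{j\le J}\sum_{k=1}^Dw_{j,k}^{1-\tau}\phi_{j,k}(a_j)^2\Big),
\end{equation}
and every polynomial $P$ of degree at most $D$ on $\R^J$ satisfies
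\[
\Big|P(a)-\int KP\,d\nu\Big|\le n^{-\tau/2}
\sup\big\{|P(\zeta)|:\zeta\in\mathbb C^J,\ |\zeta_j-\mu_j|=r_j
\text{ for all }j\big\}.
\]
\end{lemma}

\noindent\textbf{Proof.} Since $(1-x^{-\tau})_+^2\le x^{1-\tau}$ for $x>0$,
orthonormality gives
\[
\int K^2d\nu\le n^{1-\tau}\sum_{\kk}w_{\kk}^{1-\tau}\phi_{\kk}(a)^2 .
\]
The sum factorizes over $j$, and (\ref{normK}) follows from $1+x\le e^x$.

Let $Z$ be a Cauchy variable with scale $\tau/2$. For $x>0$,
\[
1-(1-x^{-\tau})_+=x^{-\tau/2}e^{-\frac\tau2|\log x|}=\E\,x^{-\tau/2+iZ}.
\]
Expanding $P$ in the basis $(\phi_{\kk})$, we obtain
\begin{equation}\label{biasrep}
P(a)-\int KP\,d\nu
=n^{-\tau/2}\,\E\big[n^{iZ}(\Lambda_1\otimes\dots\otimes\Lambda_J)(P)\big],
\end{equation}
where $\Lambda_j$ is the random linear form on univariate polynomials given by
\[
\Lambda_j(f)=\sum_{k=0}^Dw_{j,k}^{-\tau/2+iZ}\phi_{j,k}(a_j)
\int f\phi_{j,k}\,d\nu_j .
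\]

Fix $Z$ and $j$. For $0\le l\le D$ let $v_l$ be the value of $\Lambda_j$ at
$((x-\mu_j)/r_j)^l$. Then $v_0=1$. This monomial is orthogonal to $\phi_{j,k}$
for $k>l$, and its norm in $L^2(\nu_j)$ is at most $(b_j/r_j)^l$. Therefore
\[
\sum_{l=1}^D|v_l|\le\sum_{l=1}^D\Big(\frac{b_j}{r_j}\Big)^l
\Big(1+\sum_{k=1}^lw_{j,k}^{-\tau/2}|\phi_{j,k}(a_j)|\Big)
\le\frac15+\frac65\cdot\frac14=\frac12 .
\]
It follows that
$g_j(u)=(2\pi)^{-1}\big(1+2\operatorname{Re}\sum_{l=1}^Dv_le^{-ilu}\big)$ is a
probability density on $[0,2\pi]$. It satisfies $\int e^{ilu}g_j(u)du=v_l$ for
$0\le l\le D$, so that
\[
\Lambda_j(f)=\int_0^{2\pi}f(\mu_j+r_je^{iu})\,g_j(u)\,du
\qquad\text{if }\deg f\le D.
\]
Thus $\Lambda_1\otimes\dots\otimes\Lambda_J$ acts on $P$ as a probability
measure on the torus, whatever the value of $J$. Inserting this in
(\ref{biasrep}) ends the proof. \cqfd

\begin{definition}\label{adm}
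Let $\pi$ be a probability measure on a Euclidean space $V$, let $a\in V$, and
put $h=\ell_nN^{-(1-\kappa)/(2\kappa)}$. A function $W$ is
$(\tau,\kappa)$-admissible for $(\pi,a)$ if it vanishes outside the closed ball
of center $a$ and radius $h$, if
\[
\int W^2d\pi\le n^{1-\tau+1/\ell_n},
\]
and if every polynomial $P$ of degree at most $D$ satisfies
\[
\Big|P(a)-\int WP\,d\pi\Big|\le n^{-\tau/2}
\sup\{|P(\zeta)|:\zeta\in V+iV,\ \|\zeta-a\|\le h\}.
\]
\end{definition}

Admissibility is preserved when $\tau$ decreases or $\kappa$ increases. The
construction of Section \ref{tuning} makes sense for arbitrary measures
$\pi_j$, and we shall need it in this generality.

\begin{proposition}\label{key}
Let $U=(\sqrt{\lambda_j}\xi_j)_{j\le J}$, with standardized scores and all
$\lambda_j>1/n$, and let $a\in\R^J$. Assume $\mathbf A_1$, $\mathbf A_2$ and
(\ref{psM}) for these $J$ coordinates. Let $\pi_j^0$ be the law of the $j$th
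coordinate of $U$, and let the probability measures $\pi_j$ satisfy
\begin{equation}\label{close}
\max_{j\le J}\sup_x\big|(\pi_j-\pi_j^0)(-\infty,x]\big|\le n^{-1/3},\qquad
\sum_{j\text{ of type III}}(\pi_j-\pi_j^0)(I_j^c)\le1 .
\end{equation}
Then the function $W$ of (\ref{kernel}) is well defined and
$(\tau,\kappa)$-admissible for $(\pi,a)$ when $n\ge n_0$. The integer $n_0$
depends only on $p,s,\tau,M$ and on the constants in $\mathbf A_1$ and
$\mathbf A_2$.
\end{proposition}

\noindent\textbf{Proof.} Put $d_j=\theta_j^{-2\eta}(\theta_j^q+\beta_j)$. The
choice of $\eta$ gives
\begin{equation}\label{budget}
\sum_jd_j\le\sum_j\theta_j^p+\sum_j\theta_j^{1-s}z_j^2
\le Mt^{-p}+Mt^{s-1}\le2MN .
\end{equation}
Note that $d_j\ge1$ for types I and II.

\textit{Step 1: the cost of localization.} Let $j$ be of type I or II. The
interval $I_j/\sqrt{\lambda_j}$ lies in the range covered by $\mathbf A_2$. For
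a cell $I$ of $I_j$, the number $Q\pi_j^0(I)$ is thus at least
$2c_0^2\sqrt{t/\lambda_j}\,e^{-(|z_j|+1)^2/c_0}$ for type I, and at least
$2c_0e^{-\beta_j/c_0}$ for type II. In both cases
\[
Q\pi_j^0(I)\ge\exp\big(-C(\lambda_j/t)^p-Cd_j\big)\ge e^{-CN}=n^{-o(1)} .
\]
By (\ref{close}), $\pi_j(I)\ge\pi_j^0(I)/2$. Hence
$d\nu_j/d\pi_j\le\exp(C(\lambda_j/t)^p+Cd_j)$.

Let $j$ be of type III, and put $\rho_j=2\theta_j^{-\eta}$. Since $\rho_j\ge2$,
we have $\pi_j^0(I_j)\ge3/4$ and $\pi_j(I_j)\ge1/2$. So
$d\nu_j/d\pi_j\le\exp(2\pi_j(I_j^c))$. By $\mathbf A_1$,
\begin{equation}\label{tail}
\pi_j^0(I_j^c)\le\E|\xi_j|\one\{|\xi_j|>\rho_j\}\le C\rho_j^{-1/\eta}
\le C\theta_j\le Cd_j .
\end{equation}
We multiply over all $j$ and use (\ref{close}) and (\ref{budget}) to get
\begin{equation}\label{cost}
d\nu/d\pi\le e^{CN}.
\end{equation}

\textit{Step 2: the orthonormal polynomials.} For type III, $\mathbf A_2$ and
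(\ref{close}) show that $\nu_j$ gives mass at least $c_0^2/(3Q)$ to each cell
of $[-c_0\sqrt{\lambda_j},c_0\sqrt{\lambda_j}]$. Thus the support of every
$\nu_j$ has more than $D$ points, and the $\phi_{j,k}$ exist. Lemma
\ref{growth} gives
\begin{equation}\label{phik}
|\phi_{j,k}(a_j)|\le
\begin{cases}
B^k&\text{(type I)},\\
\big(B\theta_j^{-(1-\tau)/2}\big)^k&\text{(type II)},\\
\big(B\max\{1,|z_j|\}\big)^k&\text{(type III)}.
\end{cases}
\end{equation}

A better bound is needed for type III and $k=1$. By Lemma \ref{growth}, the
slope of $\phi_{j,1}$ is at most $C/\sqrt{\lambda_j}$ in absolute value. Its
root is the mean of $\nu_j$. Use $\E\xi_j=0$, (\ref{tail}), and an integration
by parts with (\ref{close}). The absolute value of this mean is then at most
\[
C\sqrt{\lambda_j}\,(\theta_j+\rho_jn^{-1/3})\le
C\sqrt{\lambda_j}\,\theta_j^{1/4},
\]
because $\theta_j\ge1/n$ and $\eta\le1/12$. So
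$\phi_{j,1}(a_j)^2\le C(z_j^2+\theta_j^{1/2})$. Since
$q-(1-\tau)=\tau(1-\tau)/(2-\tau)\le1/2$, we get
\begin{equation}\label{phi1}
\theta_j^{1-\tau}\phi_{j,1}(a_j)^2\le C(\beta_j+\theta_j^q).
\end{equation}

\textit{Step 3: the weights.} We claim that, for all $j$ and $1\le k\le D$,
\begin{equation}\label{claim}
\sum_{l=1}^Dw_{j,l}^{1-\tau}\phi_{j,l}(a_j)^2\le Cd_j,\qquad
w_{j,k}^{-\tau}\phi_{j,k}(a_j)^2b_j^{2k}\le(Ctd_j)^k .
\end{equation}
Recall that $B^2C_1^{\tau-1}=1/2$, that $1-\tau/(2-\tau)=q$, and that
$\lambda_j=t\theta_j$ for types II and III. Then (\ref{weights}), (\ref{phik})
and (\ref{phi1}) give the following upper bounds.
\[
\begin{array}{l|c|c}
&w_{j,k}^{1-\tau}\phi_{j,k}(a_j)^2&
w_{j,k}^{-\tau}\phi_{j,k}(a_j)^2b_j^{2k}\\[2pt]\hline
\text{I}&2^{-k}&(Ct)^k\\[2pt]
\text{II}&2^{-k}&(Ct\beta_j)^k\\[2pt]
\text{III},\ |z_j|>1&(\beta_j/2)^k&(Ct\theta_j^{-2\eta}\beta_j)^k\\[2pt]
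\text{III},\ |z_j|\le1,\ k\ge2&(\theta_j^{q/2}/2)^k&
(Ct\theta_j^{q-2\eta})^k\\[2pt]
\text{III},\ |z_j|\le1,\ k=1&C(\beta_j+\theta_j^q)&Ctd_j
\end{array}
\]
As $\beta_j\le1$ for type III, this proves (\ref{claim}). The definition of the
windows also gives $b_j^2\le Ctd_j$ and $(\mu_j-a_j)^2\le t\beta_j\le td_j$.

\textit{Step 4: conclusion.} Take $r_j=C_2\sqrt{td_j}$ with $C_2$ large. Then
$r_j\ge6b_j$, and (\ref{claim}) implies (\ref{radius}). Each point $\zeta$ of
the polydisc $\{|\zeta_j-\mu_j|\le r_j,\ j\le J\}$ satisfies
\[
\|\zeta-a\|^2\le Ct\sum_jd_j\le CN^{-(1-\kappa)/\kappa}\le h^2 .
\]
This polydisc contains both $\prod_jI_j$ and the torus of Lemma \ref{torus}. So
the first and third properties in Definition \ref{adm} hold. Finally
(\ref{normK}), (\ref{budget}), (\ref{cost}) and (\ref{claim}) give
$\int W^2d\pi\le n^{1-\tau}e^{CN}$, and $e^{CN}\le e^{\ell_nN}=n^{1/\ell_n}$.
\cqfd

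\subsection{Derivation of the main results}

Both upper bounds use a decomposition $X=TU+X^\perp$. Here $U$ takes its values
in a Euclidean space $V$, the map $T:V\to H$ is linear, and $X^\perp$ is
centered and independent of $U$. Moreover a point $a\in V$ is given, and
\begin{equation}\label{decomp}
\|T\|\le4,\qquad\|Ta-x_0\|^2\le Cn^{-s},\qquad
\E\|X^\perp\|^{2k}\le C_kn^{-k(1-p)}\quad(k\ge1).
\end{equation}
The regression function of $y'=y\one\{\|X-x_0\|<1/\ell_n\}$ on $U$ is
\[
\overline m(u)=\E\big[m(Tu+X^\perp)\one\{\|Tu+X^\perp-x_0\|<1/\ell_n\}\big].
\]
It is bounded by $L$ once $1/\ell_n\le\delta$.

\subsubsection{Variance term}

\begin{lemma}\label{variance}
Let $\mathcal S\subset\sigma(U_1,\dots,U_n)$ be a $\sigma$-field. Suppose that,
given $\mathcal S$, the $U_i$ have a common law $\pi'$ and
\begin{equation}\label{cov}
\big|\operatorname{Cov}(G(U_i),G(U_{i'})\,|\,\mathcal S)\big|
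\le\frac1{n-1}\int G^2d\pi'\qquad(i\ne i',\ G\in L^2(\pi')).
\end{equation}
Let $W'$ be an $\mathcal S$-measurable function. Given $\mathcal S$, the
variable $n^{-1}\sum_iW'(U_i)y_i'$ has mean $\int W'\overline m\,d\pi'$ and
variance at most $(3L^2+\sigma^2)n^{-1}\int W'^2d\pi'$.
\end{lemma}

\noindent\textbf{Proof.} Given all the $U_i$, the $y_i'$ are independent, with
means $\overline m(U_i)$ and variances at most $L^2+\sigma^2$. This contributes
at most $(L^2+\sigma^2)n^{-1}\int W'^2d\pi'$. By (\ref{cov}) with
$G=W'\overline m$, the variance of the conditional mean is at most
$2L^2n^{-1}\int W'^2d\pi'$. \cqfd

\subsubsection{Bias term}

\begin{lemma}\label{bias}
Let $0<\tau<\tau(p,s)$ and $\gamma<(1+\kappa)/(2\kappa)$, and assume
(\ref{decomp}). If $W$ is $(\tau,\kappa)$-admissible for $(\pi,a)$, then
\[
\sup_{m\in\mathcal G_\gamma}\Big|\int W\overline m\,d\pi-m(x_0)\Big|
\le Cn^{-\tau/2}.
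\]
\end{lemma}

\noindent\textbf{Proof.} Since $\kappa<1$, we may assume $\gamma\ge1$. Let
$\Omega=\{\|X^\perp\|\le1/(3\ell_n)\}$. By (\ref{decomp}),
$\Pp(\Omega^c)\le Cn^{-2}$. For $\|u-a\|<1/(12\ell_n)$ set
$g(u)=\E[m(Tu+X^\perp)\one_\Omega]$. On this ball, whose radius exceeds $h$, we
have
\[
|g-\overline m|\le Cn^{-2},\qquad\|g^{(k)}\|\le L(4A)^k(k!)^\gamma .
\]
Since $X^\perp$ is centered,
$\|\E X^\perp\one_\Omega\|=\|\E X^\perp\one_{\Omega^c}\|\le C/n$. A second
order expansion of $m$ at $Ta$ then yields
\[
|g(a)-m(x_0)|\le C\big(\|Ta-x_0\|+\E\|X^\perp\|^2+1/n\big)\le Cn^{-\tau/2},
\]
because $\tau<s$ and $\tau<2(1-p)$.

The condition on $\gamma$ reads $\gamma-1<(1-\kappa)/(2\kappa)$. It implies
that $8AhD^{\gamma-1}\le1/2$ for large $n$. Let $P$ be the Taylor polynomial of
$g$ at $a$ of degree $D-1$. For complex $\zeta$ with $\|\zeta-a\|\le h$, we
separate real and imaginary parts in each multilinear form and get
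\[
|P(\zeta)|\le L\sum_{k<D}(8Ah)^k(k!)^{\gamma-1}\le2L .
\]
For real $u$ with $\|u-a\|\le h$ we have
$|g(u)-P(u)|\le L(4AhD^{\gamma-1})^D\le L/n$. Since $P(a)=g(a)$ and
$\int|W|d\pi\le\sqrt n$, admissibility gives
\[
\Big|\int W\overline m\,d\pi-g(a)\Big|\le2Ln^{-\tau/2}+Cn^{-1/2}.
\]
The lemma follows. \cqfd

\subsubsection{Upper bounds}

\textbf{Proof of Theorem \ref{upper}.} Let $T$ be the embedding of the first
$J$ coordinates into $H$, and $X^\perp=\sum_{j>J}\sqrt{\lambda_j}\xi_je_j$. By
(\ref{psM}),
\[
J\le Mn^p,\qquad\sum_{j>J}\lambda_j\le Mn^{p-1},\qquad
\sum_{j>J}a_j^2\le Mn^{-s}.
\]
With Minkowski's inequality and $\mathbf A_1$, this gives (\ref{decomp}).

Let $\mathcal S$ be generated by the empirical marginals $\pi_1,\dots,\pi_J$.
Given $\mathcal S$, the $J$ columns of the data are independent uniform
permutations of $n$ distinct values. Each $U_i$ therefore has exactly the law
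$\pi$. For $i\neq i'$, the operator $G\mapsto\E[G(U_{i'})|U_i=\cdot,\mathcal S]$
on $L^2(\pi)$ is a tensor product. Its $j$th factor is the identity on
constants and $-1/(n-1)$ times the identity on their orthogonal complement.
This proves (\ref{cov}). It is the usual computation for Latin hypercube
samples, see Stein (1987) and Owen (1997).

The event (\ref{close}) belongs to $\mathcal S$. On it, Proposition \ref{key}
and Lemmas \ref{variance} and \ref{bias} bound the conditional risk by
$Cn^{-\tau+1/\ell_n}$. Clipping can only reduce the error when $\log n\ge L$.

The first part of (\ref{close}) fails with probability at most
$2J\exp(-2n^{1/3})$, by the Dvoretzky--Kiefer--Wolfowitz inequality. The sum in
the second part is centered, and its variance is at most $CN/n$ by independence,
(\ref{tail}) and (\ref{budget}). So the complement of (\ref{close}) contributes
at most $C(\log n)^2N/n\le Cn^{-\tau}$ to the risk. \cqfd

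\noindent\textbf{Proof of Theorem \ref{adaptive}.} We condition on a sufficient
statistic for the design, a device used by Huang and Janson (2020) for variable
selection. The exponent is unchanged if we assume that there are $2n$
observations.

\textit{Step 1: the estimate.} Let $\widehat\Gamma$ be the empirical second
moment operator of $X_{n+1},\dots,X_{2n}$. Let $V$ be spanned by its
eigenvectors with eigenvalues larger than $7/n$. Write $\Pi$ for the projection
on $V$, and now put $J=\dim V$. For $i\le n$ set
\[
U_i=\Pi X_i,\qquad a=\Pi x_0,\qquad
\widehat S=\frac1n\sum_{i\le n}U_i\otimes U_i,\qquad
\pi=\mathcal N(0,\widehat S).
\]

For $k\ge2$ consider all $p,s$ in the grid $\{1/k,\dots,(k-1)/k\}$, with $M=k$
and $\tau=(1-1/k)\tau(p,s)$. Let $n_0(k)$ be the largest of the corresponding
integers $n_0$ of Proposition \ref{key}, for Gaussian scores. Let $k_n$ be the
largest $k\le n$ with $n_0(k)\le n$. This is a universal sequence, and it tends
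to infinity. In the grid of order $k_n$, let $\widehat p$ be the smallest point
and $\widehat s$ the largest point such that
\[
\tr\widehat S^{\,\widehat p}\le k_n,\qquad
\langle\widehat S^{-\widehat s}a,a\rangle\le k_n .
\]
Build $W$ as in Section \ref{tuning}, in an eigenbasis of $\widehat S$, from the
eigenvalues of $\widehat S$ and the exact marginals of $\pi$. Use the
parameters $\widehat p$, $\widehat s$ and
$\widehat\tau=(1-1/k_n)\tau(\widehat p,\widehat s)$.

For $u\in V$ put $r(u)=\langle\widehat S^{-1}u,u\rangle$ and
\[
E=\{u:|r(u)-J|\le\sqrt n\},\qquad
\varrho(u)=c_{n,J}\,(1-r(u)/n)_+^{(n-J-2)/2}e^{r(u)/2},
\]
where $c_{n,J}$ is such that $\int\varrho\,d\pi=1$. The estimate is
$n^{-1}\sum_{i\le n}W'(U_i)y_i'$ with $W'=W\one_E/\varrho$, clipped to
$[-\log n,\log n]$.

If $\tau^*=0$, clipping alone gives the result. Otherwise fix
$\tau\in(0,\tau^*)$. Choose $p\in(p^*,1)$ and $s\in(0,s^*)$ such that
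$\tau<\tau(p,s)$ and $\gamma<(1+\kappa)/(2\kappa)$. It suffices to bound the
risk by $Cn^{-\tau+1/\ell_n}$.

\textit{Step 2: reduction to $V$.} We use a theorem of Koltchinskii and Lounici
(2017). For $n$ independent centered Gaussian vectors with covariance $\Sigma$,
and $x\ge1$, it states that with probability at least $1-e^{-x}$
\[
\|\widehat\Sigma-\Sigma\|\le C\|\Sigma\|\max\{\sqrt\omega,\omega\},\qquad
\omega=n^{-1}\max\{\tr\Sigma/\|\Sigma\|,\,x\}.
\]
Put $\Gamma_n=\Gamma+I/n$ and $\widehat\Gamma_n=\widehat\Gamma+I/n$. The
covariance of $\Gamma_n^{-1/2}X$ has norm at most $1$ and trace at most $Cn^p$.
So, with probability at least $1-1/n$,
\begin{equation}\label{sandwich}
\Gamma_n/2\le\widehat\Gamma_n\le2\Gamma_n .
\end{equation}
From now on we condition on $X_{n+1},\dots,X_{2n}$ and assume (\ref{sandwich}).

Let $S=\Pi\Gamma\Pi$, seen as an operator on $V$, and $\Pi^\perp=I-\Pi$. We
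have $\widehat\Gamma_n>8/n$ on $V$ and $\widehat\Gamma_n\le8/n$ on $V^\perp$.
Hence
\[
S\ge\tfrac38\widehat\Gamma_n|_V>\frac3n,\qquad
\Pi^\perp\Gamma\Pi^\perp\le\frac{16}n,\qquad
\Pi^\perp\le\frac8n\widehat\Gamma_n^{-1}\le16(I+n\Gamma)^{-1}.
\]
The $j$th eigenvalue of $S$ is at most $\lambda_j$, so $J\le Cn^p$. The last
inequality gives $\E\|\Pi^\perp X\|^2\le Cn^{p-1}$ and
$\|\Pi^\perp x_0\|^2\le Cn^{-s}$. For $0<s'<s^*$, the operator monotonicity of
$x\mapsto x^{s'}$ gives
\begin{equation}\label{source}
\langle S^{-s'}a,a\rangle\le3\langle\widehat\Gamma_n^{-s'}x_0,x_0\rangle
\le6\sum_ja_j^2\lambda_j^{-s'}.
\end{equation}

Gaussian regression of $\Pi^\perp X$ on $U=\Pi X$ gives
$\Pi^\perp X=T'U+X^\perp$, with $X^\perp$ centered, Gaussian and independent of
$U$. Since $T'ST'^*\le\Pi^\perp\Gamma\Pi^\perp\le16/n$, we have
$\|T'u\|^2\le16\langle(nS)^{-1}u,u\rangle$ for all $u\in V$. Thus
$\|T'\|^2\le16/3$. Moreover $(nS)^{-1}\le(nS)^{-s}$ and (\ref{source}) give
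$\|T'a\|^2\le Cn^{-s}$. Finally
$\E\|X^\perp\|^{2k}\le C_k(\E\|\Pi^\perp X\|^2)^k$. So (\ref{decomp}) holds
with $Tu=u+T'u$.

\textit{Step 3: admissibility.} The same concentration theorem gives
$S/2\le\widehat S\le2S$ with probability at least $1-1/n$. Assume this too. The
$j$th eigenvalue of $\widehat S$ then lies in $(1/n,2\lambda_j]$. So
$\tr\widehat S^{p'}\le C$ for all $p'\in[(p^*+p)/2,p]$. By (\ref{source}),
$\langle\widehat S^{-s'}a,a\rangle\le C$ for all $s'\in[s,(s+s^*)/2]$. For
large $n$ both intervals meet the grid and $k_n\ge C$. Hence $\widehat p\le p$,
$\widehat s\ge s$ and $\widehat\tau\ge\tau$. By Proposition \ref{key} and the
choice of $k_n$, the function $W$ is $(\tau,\kappa)$-admissible for $(\pi,a)$.

\textit{Step 4: the conditional design.} The law of the $n\times J$ data matrix
is invariant under left multiplication by orthogonal matrices, which leaves
$\widehat S$ unchanged. Given $\mathcal S=\sigma(\widehat S)$, the vectors
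$(n\widehat S)^{-1/2}U_i$ are therefore distributed as the first $J$
coordinates of the rows of a uniform orthogonal matrix of order $n$. The first
$J$ coordinates of a uniform unit vector have a density proportional to
$(1-\|x\|^2)_+^{(n-J-2)/2}$. So each $U_i$ has the law $d\pi'=\varrho\,d\pi$.

Given one row, another row is uniform on the orthogonal great sphere. The
associated averaging operator is the spherical Radon transform. It vanishes on
spherical harmonics of odd degree, and its eigenvalue in degree $2k$ is
\[
(-1)^k\frac{1\cdot3\cdots(2k-1)}{(n-1)(n+1)\cdots(n+2k-3)}
\]
(Groemer (1996), Section 3.4). For $k\ge1$ its modulus is at most $1/(n-1)$.
This proves (\ref{cov}).

As a function of $r$, $\log\varrho$ has derivative $(J+2-r)/(2(n-r))$, which is
$O(n^{-1/2})$ on $E$. So the oscillation of $\log\varrho$ on $E$ is bounded.
Under $\pi'$, $r/n$ has a Beta$(J/2,(n-J)/2)$ law, so $r$ has mean $J$ and
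variance at most $2J$. Hence $\int_E\varrho\,d\pi\ge1/2$, and $\varrho\ge c$ on
$E$. Under $\pi$, $r$ has a $\chi^2_J$ law. Hence $\pi(E^c)\le C_k(J/n)^k$ for
all $k$, and $\pi(E^c)\le Cn^{-2}$. We conclude that
\[
\int W'^2d\pi'\le C\int W^2d\pi,\qquad
\Big|\int W'\overline m\,d\pi'-\int W\overline m\,d\pi\Big|\le Cn^{-1/2}.
\]
Lemmas \ref{variance} and \ref{bias} now bound the conditional risk by
$Cn^{-\tau+1/\ell_n}$. The two excluded events contribute at most
$C(\log n)^2/n$. \cqfd

\subsubsection{Lower bounds}

Under independent $\mathcal N(0,\sigma^2)$ noise, the Kullback divergence
between the samples generated by $g$ and by $0$ is $n\E g(X)^2/(2\sigma^2)$.
The two-point method (Tsybakov (2009), Theorem 2.2) then gives
\begin{equation}\label{lecam}
0,g\in\mathcal F\ \text{ and }\ n\E g(X)^2\le C\quad\Longrightarrow\quad
R_n(\mathcal F)\ge c\,g(x_0)^2 .
\end{equation}

\noindent\textbf{Proof of Theorem \ref{lower}.} Let $u_1$ and $u_2$ be the unit
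vectors in the directions of $\sum_{\lambda_j\le1/n}a_je_j$ and
$\sum_{j>J_n}a_je_j$, or $0$ if the sum vanishes. Consider
\[
g_0=n^{-1/2},\qquad g_1(x)=\langle x,u_1\rangle,\qquad
g_2(x)=\langle x,u_2\rangle^2
-\sum_{j>J_n}\big(\langle x,e_j\rangle^2-\lambda_j\big).
\]
The three numbers $g_i(x_0)^2$ are the three terms of $\Delta_n$. Clearly
$\E g_1(X)^2\le1/n$. By independence and the bound on fourth moments,
\[
\E g_2(X)^2\le C\lambda_{J_n+1}^2+C\sum_{j>J_n}\lambda_j^2\le C/n .
\]
The $g_i$ and their first two derivatives are bounded on the ball of
$\mathbf A_3$, uniformly in $n$. So $cg_i\in\mathcal Q$ for a fixed $c>0$, and
(\ref{lecam}) applies to each of them. \cqfd

\noindent\textbf{Proof of Theorem \ref{main}.} We have
$R_n(\mathcal Q)\le R_n(\mathcal G_\gamma)\le L^2$. If $\tau^*>0$, apply
Theorem \ref{upper} with $p\downarrow p^*$ and $s\uparrow s^*$. In all cases
both lower limits are at least $\tau^*$. In view of Theorem \ref{lower}, it
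remains to prove that
\begin{equation}\label{converse}
\Delta_n=O(n^{-\tau})\text{ with }\tau>0\quad\Longrightarrow\quad\tau\le\tau^*.
\end{equation}
The first term of $\Delta_n$ gives $\tau\le1$. The second gives
$\sum_{\lambda_j\le x}a_j^2\le Cx^\tau$ for small $x$. A sum over dyadic values
of $x$ shows that $s^*\ge\tau$.

For the third, let $\Sigma_r=\sum_{j>r}\lambda_j$, and let $n$ be the integer
part of $1/\sum_{j>r}\lambda_j^2$. Then $J_n\le r$, and for large $r$
\[
\Sigma_r^2\le C\Big(\sum_{j>r}\lambda_j^2\Big)^\tau
\le C(\lambda_{r+1}\Sigma_r)^\tau .
\]
Hence $\sum_{\lambda_j\le x}\lambda_j\le Cx^{\tau/(2-\tau)}$ for small $x$.
Another dyadic sum gives $p^*\le2(1-\tau)/(2-\tau)$. This is equivalent to
$\tau\le2(1-p^*)/(2-p^*)$. \cqfd

\noindent\textbf{Proof of Proposition \ref{threshold}.} Choose
$\kappa\in(0,\kappa^*)$ and $\gamma'>1$ such that $\gamma-\gamma'>1/\beta$,
where $\beta=2\kappa/(1-\kappa)$. We first show that
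\begin{equation}\label{smallball}
F(h)\le\exp(-ch^{-\beta})\quad\text{along a sequence }h\to0 .
\end{equation}

Suppose that $\kappa^*=p^*$. There are arbitrarily small $x$ such that at least
$x^{-\kappa}$ eigenvalues exceed $x$. By $\mathbf A_2$, the independent events
$\{|\xi_j-z_j|\ge c_0/2\}$ have probabilities bounded away from zero. By
Hoeffding's inequality, $\|X-x_0\|^2>cx^{1-\kappa}$ outside an event of
probability $\exp(-cx^{-\kappa})$. This is (\ref{smallball}).

Otherwise $X$ is Gaussian and $s^*<1-\kappa$. There are arbitrarily small $x$
such that $v=\sum_{\lambda_j\le x}a_je_j$ has $\|v\|^2\ge x^{1-\kappa}$. If
$\|X-x_0\|\le\|v\|/2$, then $\langle X,v/\|v\|\rangle\ge\|v\|/2$. This has
probability at most $\exp(-x^{-\kappa}/8)$, and (\ref{smallball}) holds again.

Since $\gamma'>1$, there is a function $\psi$ supported by $[-1,1]$ with
$\psi(0)=1$ and $|\psi^{(k)}|\le C^{k+1}(k!)^{\gamma'}$. Let
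$\Psi(x)=\psi(\|x\|^2)$. Its $k$th derivative along a unit vector $v$ is
\[
\sum_{i\le k/2}\frac{k!}{i!\,(k-2i)!}\,(2\langle x,v\rangle)^{k-2i}\,
\psi^{(k-i)}(\|x\|^2).
\]
With $(k-i)!\le2^ki!\,(k-2i)!$ and polarization, this gives
$\|\Psi^{(k)}\|\le C^{k+1}(k!)^{\gamma'}$. Because $u^k/k!\le e^u$, the function
\[
g(x)=c\exp\big(-Ch^{-1/(\gamma-\gamma')}\big)\,\Psi\big((x-x_0)/h\big)
\]
belongs to $\mathcal G_\gamma$ for suitable constants. It satisfies
$\E g(X)^2\le L^2F(h)$. Take $h$ as in (\ref{smallball}), and let $n$ be the
integer part of the inverse of the bound there. Then (\ref{lecam}) gives
$-\log R_n(\mathcal G_\gamma)\le Ch^{-1/(\gamma-\gamma')}=o(\log n)$. \cqfd

\subsubsection{The corollaries}

\textbf{Proof of Corollary \ref{power}.} Here $p^*=1/\alpha$ and
$J_n\asymp n^{1/(2\alpha-1)}$. The third term of $\Delta_n$ is thus of order
$n^{-(2\alpha-2)/(2\alpha-1)}$. In (i), $s^*=\min\{1,2b/\alpha\}$ and the second
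term of $\Delta_n$ is $n^{-2b/\alpha+o(1)}$. In (ii), $s^*=1$. In both cases
Theorems \ref{main} and \ref{lower} give the result. In (iii), the strong law
of large numbers on dyadic blocks gives $\sum_{j>r}a_j^2\asymp r^{1-\alpha}$
almost surely. So (i) applies with $2b=\alpha-1$ and $\gamma^*=(\alpha+1)/2$.
\cqfd

\noindent\textbf{Proof of Corollary \ref{extensions}.} (i) Fix an integer $k$
and put $u=n^{-1/k}$. There are constants $\omega_0,\dots,\omega_k$ such that
\[
\Big|\langle m'(x_0),v\rangle-u^{-1}\sum_{l=0}^k\omega_l\,m(x_0+luv)\Big|
\le Cu^k .
\]
Theorem \ref{upper} applies at the points $x_0+luv$, with radius $\delta/2$ and
uniform constants. The resulting risk is at most $n^{-\tau+2/k+o(1)}$, and $k$
is arbitrary.

For the lower bound we use the analogue of (\ref{lecam}) for the new target.
The functions $cg_i(x)\langle x-x_0,v\rangle$, set to zero outside the ball of
$\mathbf A_3$, give the bound $c\Delta_n$. The function $g_1$ built from $v$
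instead of $x_0$ gives $c\sum_{\lambda_j\le1/n}\langle v,e_j\rangle^2$. We
conclude as in the proof of (\ref{converse}).

(ii) Fix $\epsilon>0$. Build $W$ from the true marginals of $X$, for which
(\ref{close}) is trivial, and use the estimate
\[
\frac1n\sum_{i=1}^n\frac{W(U_i)\,y_i'}{\Phi(X_i)}\,
\one\{\Phi(X_i)\ge n^{-\epsilon}\}.
\]
Its variance is at most $Cn^{\epsilon-1}\int W^2d\pi$. Its mean differs from
$\int W\overline m\,d\pi$ by at most
$L\sqrt n\,\Pp(\Phi(X)<n^{-\epsilon})^{1/2}\le C/n$. With Lemma \ref{bias},
this gives the upper bound.

For the lower bound take the $g_i$ associated with the sample size
$n'=\lceil n^{1+\epsilon}\rceil$, set to zero outside the ball. They are
bounded, so
\[
\E[g_i(X)^2\Phi(X)]\le Cn^\epsilon/n'
+C\,\E[\Phi(X)\one\{\Phi(X)>n^\epsilon\}]\le C/n .
\]
The minimax risk is thus at least $c\Delta_{n'}$. Since $(\Delta_n)$ is
nonincreasing and $\epsilon$ is arbitrary, (\ref{converse}) ends the proof.
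\cqfd

\end{document}
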